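# The Capacity of Diffractive Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension of the set of linear maps computed by a diffractive neural network with $K$ surfaces of $N$ neurons, $b$ input pixels and $a$ output pixels. For complex masks and $N\ge\max(a,b)$, it is $\min\{K(N-1)+1,\,ab\}$. This proves a capacity law that Kulce, Mengu, Rivenson and Ozcan derived by counting parameters. For phase-only masks shared by $W$ wavelengths, the real dimension is $\min\{K(N-1)+1,\,2Wab\}$, provided that $N\ge W\min(a,b)+\max(a,b)$ and the dispersion is generic. Both results hold for the Rayleigh–Sommerfeld kernel, for every neuron layout, all wavelengths and spacings, and almost every lateral alignment of the surfaces. Examples show that the count can fail for other kernels and for special alignments.

## 1 Introduction

A diffractive neural network [LRY+18] is a stack of thin trainable surfaces separated by free space. Each surface multiplies the optical field pointwise by a mask, and each gap convolves it with a fixed kernel. Mathematically, it is a deep linear network with frozen convolutions and trainable diagonal layers.

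The basic question about its expressivity is how many linear maps it can compute. In neuroalgebraic geometry [KTB19, MSM+25], the set of these maps is called the *neuromanifold*, and expressivity is measured by its dimension.

Kulce et al. [KMRO21a] obtained the value $\min\{K(N-1)+1,ab\}$ by counting free coefficients, and supported it with numerical rank computations. It underlies the design rule that $ab$ complex neurons suffice for an arbitrary linear map [KMRO21b]. For phase-only surfaces used at $W$ wavelengths, experiments place the threshold near $2Wab$ neurons [LGB+23].

A parameter count gives only an upper bound. To our knowledge, a matching lower bound has not been proved for the diffraction kernel in either setting. The obstacle is weight sharing: the propagation matrices are convolutions with one prescribed function, so results about general matrices do not apply.

**Our contribution.**

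1. We compute the dimension for complex masks, for all $K,N,a,b$; see Theorem 4.1.
2. We compute the dimension for phase-only masks at one or several wavelengths; see Theorem 4.2.
3. We deduce the exact depth at which complex networks become universal approximators, and the exact depth at which phase-only networks reach a set of positive measure; see Corollary 4.5.
4. We give a convolutional network in which every minor of every propagation matrix is nonzero, but whose dimension stays bounded as $N\to\infty$; see Example 3.3. Rank conditions on the propagation matrices therefore cannot establish the law.

The proof continues the lateral offsets to complex values, where each hidden gap approaches the identity filter. The first-order terms decouple the layers. Each of them then degenerates to a spanning tree, and the problem becomes one of packing trees.

**Related works.** Products of trainable diagonal and circulant matrices were studied by Huhtanen and Perämäki [HP15] and used as network layers by Moczulski et al. [MDAF16]. For square unitary cascades, Saygin et al. [SKD+20] gave numerical evidence near the parameter count, and Girouard and Quesada [GQ26] gave constructions at about twice that count. Álvarez-Vizoso and Barral [AB25] showed that having enough parameters does not imply reaching every unitary. These works concern layers as wide as the input, whereas diffractive surfaces are usually much wider.

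Giannou et al. [GRP23] studied trainable diagonal layers between frozen dense random matrices. Abrardo and Garulli [AG26] studied the conditioning of the Jacobian of stacked metasurfaces.

Our proof uses several known techniques. Hendi, Persson and Larfors [HPL26, Appendix C] handle weight sharing by specializing to identity filters and applying semicontinuity. Bounding dimensions by weight degenerations follows Draisma [Dra08]. Our trees are those of the north-west corner rule for Monge arrays [Hof63]. The independence of exponentials used in Proposition 2.5 is classical; see [Ax71] for a much stronger statement.

**Notation.** The finite sets $O,\Omega,I\subset\mathbb R^2$ are the output pixels, the neurons of one surface, and the input pixels. Their sizes are $a$, $N\ge2$ and $b$.

Fix a unit vector $u$ such that $p\mapsto\bar p:=\langle p,u\rangle$ is injective on each of the difference sets $O-\Omega$, $\Omega-\Omega$ and $\Omega-I$. We order $O,\Omega,I$ by $\bar p$. Standard basis vectors are $e_g$, matrix units are $E_{gh}$, and $[X,Y]=XY-YX$.

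## 2 Preliminaries on convolution matrices

A matrix indexed by points of the plane is a *convolution matrix* if its $(p,q)$ entry depends only on $p-q$. These values are its *taps*. We repeatedly use semicontinuity in the following form: a limit of matrices of rank at most $R$ has rank at most $R$.

### 2.1 Spans of rank-one matrices

**Lemma 2.1.** *Let $x_1<\dots<x_p$ and $y_1\le\dots\le y_{p-1}$ be real, and put $y_0=-\infty$, $y_p=\infty$. There are affine functions $\ell_i(y)=x_iy+\beta_i$ such that $\ell_i(y)=\max_j\ell_j(y)$ if and only if $y_{i-1}\le y\le y_i$.*

*Proof.* Choose the constants so that $\ell_{i+1}(y)-\ell_i(y)=(x_{i+1}-x_i)(y-y_i)$. ∎

We call $(g,h)\in\Omega^2$ an *edge* with *tail* $g$, and a *loop* if $g=h$. For a set of edges $\Gamma$ and a map $\pi$ defined on their tails, put
$$\Lambda_i:=\{h:\ (g,h)\in\Gamma\text{ for some }g\text{ with }\pi(g)=i\}.$$

**Lemma 2.2.** *Suppose $\pi$ is nondecreasing with values in $\{1,\dots,a\}$. There are convolution matrices $A\in\mathbb C^{O\times\Omega}$ and $B\in\mathbb C^{\Omega\times I}$ with nonzero taps such that*
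$$\dim\operatorname{span}\{AE_{gh}B:(g,h)\in\Gamma\}\ \ge\ \sum_{i=1}^a\min\{b,|\Lambda_i|\}.$$

*Proof.* The convolution matrix with entries $t^{-(\bar p-\bar q)^2/2}$ becomes $(t^{\bar p\bar q})$ after rescaling rows and columns. By the rearrangement inequality, each of its minors has a unique dominant term as $t\to\infty$. Fix $B$ of this form with all minors nonzero.

Take $A$ of the same form, with its own parameter $t$. Rescaling the rows and columns of $A$ does not change the dimension in question.

Identify $O$ with $\{1,\dots,a\}$ in order. Apply Lemma 2.1 with slopes $\bar o$, for $o$ in the image of $\pi$, and with breakpoints strictly between the fibers of $\pi$. Give the other rows very negative constants $\beta_o$. Then, for every tail $g$, the function $o\mapsto\bar o\bar g+\beta_o$ has its unique maximum at $\pi(g)$.

After rescaling, column $g$ of $A$ therefore tends to $e_{\pi(g)}$. The limiting matrices span
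$$\bigoplus_i e_i\otimes\operatorname{span}\{e_h^{\mathsf T}B:h\in\Lambda_i\}.$$
This space has the stated dimension, so any sufficiently large $t$ works. ∎

### 2.2 Staircases

**Definition 2.3 (Staircase).** Choose *hubs* $P=\{g_1<\dots<g_p\}\subset\Omega$, *degrees* $d_i\ge1$ with $\sum_i d_i=N-1$, and an *orientation* $\sigma=\pm1$. List the points $h\in\Omega\setminus P$ in increasing order of $\sigma\bar h$. Cover this list by intervals $Q_1,\dots,Q_p$ of sizes $d_1,\dots,d_p$, each beginning at the last point of the previous one. The *staircase* consists of the edges $(g_i,h)$ with $h\in Q_i$. The points of $Q_i$ are the *leaves* of $g_i$.

The intervals fit exactly, because $\sum_i d_i-(p-1)=N-p$. A staircase is connected and has $N-1$ edges, so it is a spanning tree of $\Omega$.

**Example 2.4.** Number the points $1,\dots,6$. Hubs $\{1,2\}$, degrees $(3,2)$ and $\sigma=1$ give the edges $(1,3),(1,4),(1,5),(2,5),(2,6)$.

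### 2.3 The diffraction kernel

The Rayleigh–Sommerfeld kernel at distance $z>0$ and wavenumber $k$ is
$$w_{z,k}(p)=\frac{z(1-\mathrm ikr)}{2\pi r^3}\exp(\mathrm ikr),\qquad r=\sqrt{|p|^2+z^2}.$$
Its complex conjugate is $w_{z,-k}$. The next proposition shows that, in polynomial identities, the phases of different taps behave as independent variables.

**Proposition 2.5.** *Let $S\subset\mathbb R^2$ be finite, with $\Delta\mapsto\bar\Delta$ injective on $S$, and let $(k_c)$ be a finite family of real numbers. Suppose a polynomial $F$ vanishes at $(w_{z,k_c}(\Delta+\tau))_{c,\Delta}$ for every $\tau\in\mathbb R^2$. Then $F$ vanishes at*
$$x_{c,\Delta}=\frac{z(1-\mathrm ik_cr_\Delta)}{2\pi r_\Delta^3}\exp(\mathrm ik_c\zeta_\Delta)\tag{1}$$
*for all $\zeta\in\mathbb C^S$, all $\xi\in\mathbb C$, and all nonzero $r_\Delta$ satisfying*
$$r_\Delta^2=\xi^2+2\xi\bar\Delta+|\Delta|^2+z^2.\tag{2}$$

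*Proof.* The quadratic in (2) has two simple roots, both with real part $-\bar\Delta$. Different $\Delta$ therefore have disjoint roots. Continuation around a root changes the sign of one $r_\Delta$ and fixes the others.

Hence (2) defines an irreducible curve. Let $X$ be its compact Riemann surface. The same observation shows that $\nu\cdot r=\sum_\Delta\nu_\Delta r_\Delta$ is nonconstant on $X$ for every $\nu\ne0$.

Substituting (1) into $F$ gives a finite sum $\sum_\nu F_\nu\exp(\mathrm i\nu\cdot\zeta)$, over distinct $\nu\in\mathbb R^S$, with $F_\nu$ meromorphic on $X$. The hypothesis for $\tau=\xi u$, $\xi\in\mathbb R$, and analytic continuation give
$$\sum_\nu F_\nu\exp(\mathrm i\nu\cdot r)=0.$$

It suffices to show that every such relation with meromorphic coefficients is trivial. Otherwise, take one with the fewest terms; it has at least two. Divide by one term and differentiate in $\xi$. The result is a shorter relation, so it is trivial. Thus the ratio of any two original terms is constant.

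It follows that $\exp(\mathrm i(\nu-\nu')\cdot r)$ is meromorphic on $X$ for some $\nu\ne\nu'$. But the nonconstant function $(\nu-\nu')\cdot r$ has a pole, where its exponential has an essential singularity. This is a contradiction. ∎

## 3 Diffractive neural networks

### 3.1 Definition of diffractive neural networks

**Definition 3.1.** Fix distances $z_0,\dots,z_K>0$ and lateral offsets $\tau=(\tau_0,\dots,\tau_K)\in(\mathbb R^2)^{K+1}$. At wavenumber $k>0$, a *diffractive network* with diagonal masks $D_1,\dots,D_K$ computes
$$M=H_0D_1H_1D_2\cdots H_{K-1}D_KH_K,\qquad (H_l)_{pq}=w_{z_l,k}(p-q+\tau_l).$$
Here $H_0$ is indexed by $O\times\Omega$, $H_K$ by $\Omega\times I$, and the *hidden* matrices $H_1,\dots,H_{K-1}$ by $\Omega\times\Omega$. Only the masks are trained.

- In the *complex model*, there is one wavenumber and the masks are arbitrary complex diagonal matrices.
- In the *phase model*, there are wavenumbers $k_1,\dots,k_W>0$ and real material constants $\gamma_1,\dots,\gamma_W$. The parameters are thicknesses $\theta_l\in\mathbb R^\Omega$. At wavenumber $k_c$, the masks are $D_l^c=\operatorname{diag}(\exp(\mathrm i\gamma_c\theta_l))$. The network computes the tuple $(M^1,\dots,M^W)$.

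### 3.2 Neuromanifolds of diffractive networks

**Definition 3.2.** The *neuromanifolds* $\mathcal M_{\mathbb C}(\tau)\subset\mathbb C^{a\times b}$ and $\mathcal M_{\rm ph}(\tau)\subset(\mathbb C^{a\times b})^W$ are the images of the two parametrizations. Their dimension is the maximal rank of the differential, taken over $\mathbb C$ and over $\mathbb R$, respectively.

We treat both models together using a set $\mathcal C$ of *channels*. In the complex model, $\mathcal C=\{1\}$ and $\gamma_1=1$. In the phase model, $\mathcal C=\{\pm1,\dots,\pm W\}$, with $k_{-c}=-k_c$ and $\gamma_{-c}=-\gamma_c$, so that $M^{-c}=\overline{M^c}$.

For invertible masks, the rank of the differential is the complex dimension of the span of
$$J_l(f)=\big(\gamma_c\,H_0^cD_1^c\cdots H_{l-1}^c\,f\,D_l^cH_l^c\cdots H_K^c\big)_{c\in\mathcal C},\tag{3}$$
where $1\le l\le K$ and $f$ is diagonal. In the phase model, this holds because the real rank of a map $\mathbb R^n\to\mathbb C^m$ equals the complex rank of its Jacobian stacked on its conjugate.

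The vectors $J_l(\mathrm{Id})$ are all equal. Hence the rank is at most
$$\mathsf p:=K(N-1)+1.$$

**Example 3.3 (Counting is not enough).** Identify $\mathbb R^2$ with $\mathbb C$ and replace the propagation matrices by $(H_l)_{pq}=1/(p-q+\tau_l)$, with general offsets. These convolution matrices are Cauchy matrices, so all their minors are nonzero.

For $K\ge2$, masks supported on single neurons produce a nonzero multiple of any $H_0E_{gh}H_K$. If $N\ge\max(a,b)$, the neuromanifold therefore spans $\mathbb C^{a\times b}$ linearly.

Nevertheless, a displacement-rank argument [KKM79] bounds its dimension. Let $X_0,\dots,X_{K+1}$ be the diagonal matrices of the points of $O,\Omega,\dots,\Omega,I$, with $\tau_0+\dots+\tau_{l-1}$ subtracted in $X_l$. Then $X_lH_l-H_lX_{l+1}$ is the all-ones matrix. The masks commute with the $X_l$, so
$$\operatorname{rank}(X_0M-MX_{K+1})\le K+1.$$
The linear map $M\mapsto X_0M-MX_{K+1}$ is invertible. The dimension is thus at most $(K+1)(a+b)$, for every $N$.

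## 4 Main results on neuromanifolds of diffractive networks

Below, the layouts, distances and wavenumbers are arbitrary and fixed. "Almost every $\tau$" means every $\tau$ outside the zero set of a nonzero real-analytic function.

### 4.1 Dimension of $\mathcal M_{\mathbb C}$ and $\mathcal M_{\rm ph}$

**Theorem 4.1.** *For almost every $\tau$,*
$$\dim_{\mathbb C}\mathcal M_{\mathbb C}(\tau)=\min\big\{K(N-1)+1,\ \min(a,N)\min(b,N)\big\}.$$

**Theorem 4.2.** *Suppose $\gamma_1,\dots,\gamma_W$ are linearly independent over $\mathbb Q$ and $N\ge W\min(a,b)+\max(a,b)$. For almost every $\tau$,*
$$\dim_{\mathbb R}\mathcal M_{\rm ph}(\tau)=\min\{K(N-1)+1,\ 2Wab\}.$$

For one wavelength, the hypotheses are just $\gamma_1\ne0$ and $N\ge a+b$.

Both theorems follow from the next two propositions. The first replaces the Jacobian by sets of edges.

**Proposition 4.3.** *Consider either model, with the $\gamma_c$ as in Theorem 4.2 in the phase model. Make the following choices.*

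- *Choose $K-1$ staircases. In each, assign a channel to every hub, using channels of only one sign within that staircase.*
- *Choose some loops and assign one channel to each.*

*Let $\Gamma_c$ consist of the staircase edges whose hub has channel $c$, together with the loops of channel $c$. Suppose that, for each $c$, some convolution matrices $A,B$ with nonzero taps satisfy*
$$\dim\operatorname{span}\{AE_{gh}B:(g,h)\in\Gamma_c\}\ge\delta_c.$$
*Then the neuromanifold has dimension at least $\sum_c\delta_c$ for almost every $\tau$.*

*Proof.* See Appendix A. ∎

The second proposition arranges the edges without waste.

**Proposition 4.4.** *Identify $\Omega$ with $\{1,\dots,N\}$ in order. Let $m\ge1$, $n\ge0$ and $0\le s\le N$. Assume either*
$$\text{(i) } s=N\ge\max(m,b),\qquad\text{or}\qquad\text{(ii) } N\ge m+b.$$
*There are $n$ staircases, some loops at points of $\{1,\dots,s\}$, and a nondecreasing map $\pi$ from all their tails to $\{1,\dots,m\}$, such that*
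$$\sum_{i=1}^m\min\{b,|\Lambda_i|\}\ \ge\ \min\{mb,\ n(N-1)+s\}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1.* The neuromanifold lies in the linear space $\{H_0XH_K\}$, whose dimension is at most $\min(a,N)\min(b,N)$. Together with the bound $\mathsf p$, this gives the upper bound.

Deleting input or output pixels cannot increase the dimension. For the lower bound, we may therefore assume $a,b\le N$. Apply Proposition 4.4(i) with $m=a$, $n=K-1$ and $s=N$. Lemma 2.2 and Proposition 4.3 give dimension at least $\min\{ab,\mathsf p\}$. ∎

*Proof of Theorem 4.2.* The upper bound is immediate. Transposition gives another diffractive network, so assume $a\le b$. Put $m=Wa$; then $N\ge m+b$.

Every integer between $0$ and $\mathsf p$ has the form $n(N-1)+s$ with $0\le n\le K-1$ and $0\le s\le N$. Write
$$\lfloor\mathsf p/2\rfloor=n_+(N-1)+s_+,\qquad n_-=K-1-n_+,\qquad s_-=N-s_+.$$
Then $n_-(N-1)+s_-=\lceil\mathsf p/2\rceil$.

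Apply Proposition 4.4(ii) to $(n_+,s_+)$. Assign channel $\lceil\pi(g)/a\rceil$ to each hub or loop at $g$. Each positive channel receives $a$ consecutive values of $\pi$, so Lemma 2.2 gives
$$\sum_{c>0}\delta_c\ge\min\{mb,\lfloor\mathsf p/2\rfloor\}.$$

Repeat this for $(n_-,s_-)$, using the negative channels and replacing $u$ by $-u$. Reversing the order takes staircases to staircases. The new loops lie among the last $s_-$ points of $\Omega$, so no loop is assigned twice.

Proposition 4.3 now bounds the dimension below by
$$\min\{mb,\lfloor\mathsf p/2\rfloor\}+\min\{mb,\lceil\mathsf p/2\rceil\}=\min\{2mb,\mathsf p\}.\qquad∎$$

### 4.2 Universality and general fibers

**Corollary 4.5.** *For almost every $\tau$, the following hold.*

1. *The complex model approximates every $a\times b$ matrix if and only if $N\ge\max(a,b)$ and $K\ge(ab-1)/(N-1)$. In that case, it represents exactly every matrix outside a proper algebraic subset.*
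2. *If $\mathsf p\le\min(a,N)\min(b,N)$, a general complex network is determined by its matrix up to rescaling the masks and finitely many choices.*
3. *Under the hypotheses of Theorem 4.2, $\mathcal M_{\rm ph}(\tau)$ has nonempty interior if $K\ge(2Wab-1)/(N-1)$, and measure zero otherwise.*

*Proof.* The image of a polynomial map over $\mathbb C$ contains a dense Zariski-open subset of its closure, which gives 1. Under the hypothesis of 2, a general fiber has dimension $KN-\mathsf p=K-1$. The group of rescalings with product one has this dimension and acts freely on the fiber, so it has finitely many orbits there. The submersion theorem and Sard's theorem give 3. ∎

**Remark 4.6.** Some offsets must be excluded. If $K=1$, $O=I$, $z_0=z_1$ and $\tau=0$, then $H_1=H_0^{\mathsf T}$. Every computed matrix is symmetric, so the complex dimension is at most $a(a+1)/2$.

**Remark 4.7.** The phase model needs a stronger width assumption than the complex model. If $W=1$ and $N=a=b$, then $|\det M|$ does not depend on the masks. The real dimension is therefore less than $2ab$ at every depth. We do not claim that the width assumption in Theorem 4.2 is optimal.

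## 5 Conclusion and Outlook

For almost every alignment, and for the widths stated above, a diffractive network has no redundant parameters except the $K-1$ rescalings, until its neuromanifold reaches the ambient dimension. Convolutional weight sharing causes no further loss. The same holds when phase-only masks are shared among wavelengths.

Three questions remain open. First, our surfaces have a common layout, while [KMRO21a] also considers unequal sizes. Second, our theorems do not decide whether a particular perfectly aligned network attains the count. Third, for phase-only masks we obtain an open set of targets. Reaching every target up to scale, and doing so with good conditioning, requires more than a dimension computation.

## A Proof of Proposition 4.3

Let $R$ be the maximal rank of (3) over all real offsets and all masks of the model. It suffices to prove $R\ge\sum_c\delta_c$. Indeed, fix the masks at a point of rank $R$. Some $R\times R$ minor is then a nonzero real-analytic function of $\tau$.

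**Enlarging the parameter set.** All minors of size $R+1$ vanish on the model. They are polynomials in the taps and mask entries. Apply Proposition 2.5 to one gap at a time. The minors still vanish when each gap has taps of the form (1), with its own $\xi$, $r$ and $\zeta$.

In the phase model, distinct Laurent monomials in $\exp(\mathrm i\gamma_1\theta),\dots,\exp(\mathrm i\gamma_W\theta)$ have distinct frequencies, so they are linearly independent. We may therefore take the $D_l^c$, for $c>0$, to be arbitrary invertible diagonal matrices, with $D_l^{-c}=(D_l^c)^{-1}$.

The rank of (3) is at most $R$ throughout this larger parameter set. Put $\Pi_l^c=D_1^c\cdots D_l^c$. For $c>0$, these are again independent and arbitrary invertible diagonal matrices.

**Passing to identity filters.** In the two outer gaps take $\xi=0$ and $r_\Delta>0$, and write $A^c=H_0^c$, $B^c=H_K^c$.

In hidden gap $l$, take $\zeta_0=0$ and $r_0=\eta$, and let $\eta\to0$ with $\xi\to\mathrm iz_l$. For $\Delta\ne0$, equation (2) gives
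$$r_\Delta^2\longrightarrow|\Delta|^2+2\mathrm iz_l\bar\Delta\notin\mathbb R.$$
Choose the square roots continuously. Since the limit above is not real, $(1-\mathrm ik_cr_\Delta)/r_\Delta^3$ has a finite nonzero limit $\mu_l^c(\Delta)$.

Divide $H_l^c$ by its tap at $\Delta=0$. This rescales channel $c$ in (3) and preserves the rank. We obtain
$$G_l^c:=\Pi_l^cH_l^c(\Pi_l^c)^{-1}=\mathrm{Id}+\eta^3\big(Y_l^c+o(1)\big),$$
where $Y_l^c$ has zero diagonal and
$$(Y_l^c)_{gh}=\mu_l^c(g-h)\,\frac{\Pi_l^c(g)}{\Pi_l^c(h)}\,\exp(\mathrm ik_c\zeta_{l,g-h})\qquad(g\ne h).\tag{4}$$

In this notation,
$$J_l(f)=\big(\gamma_cA^cG_1^c\cdots G_{l-1}^c\,f\,G_l^c\cdots G_{K-1}^c\Pi_K^cB^c\big)_c.$$
Take the limits of $J_1(f)$ and of $\eta^{-3}(J_l(f)-J_{l+1}(f))$. By semicontinuity, the vectors
$$\big(\gamma_cA^cf\,\Pi_K^cB^c\big)_c,\qquad\big(\gamma_cA^c[f,Y_l^c]\,\Pi_K^cB^c\big)_c\quad(1\le l<K)\tag{5}$$
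span a space of dimension at most $R$. The matrices $Y_l^c$ for different $l$ depend on separate parameters, none of which occurs in $A^c$, $B^c$ or $\Pi_K^c$.

**Degenerating a gap to a staircase.** Fix $l<K$ and drop it from the notation. Let its staircase have hubs $P=\{g_1<\dots<g_p\}$, leaf sets $Q_i$, orientation $\sigma$ and channels $c_i$. First suppose these channels are positive.

Apply Lemma 2.1 with slopes $\bar g_i$. For the breakpoint $y_i$, take $\sigma\bar h$, where $h$ is the common point of $Q_i$ and $Q_{i+1}$. Write $\ell=\max_i\ell_i$. For $h\notin P$, we have
$$\ell_i(\sigma\bar h)\le\ell(\sigma\bar h),\qquad\text{with equality exactly when }h\in Q_i.$$

Let $T$ be large and put $U=2T\max_{c>0}k_c$. For $c>0$, define
$$\begin{aligned}
\kappa(\Delta)&=T-\sigma\bar\Delta^2/2 &&(\Delta\ne0),\\
\alpha^c(h)&=k_c\big(\ell(\sigma\bar h)-\sigma\bar h^2/2\big)&&(h\notin P),\\
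\alpha^c(g_i)&=U+k_c\big(\sigma\bar g_i^2/2+\beta_i-T\big)-\mathbf 1_{c\ne c_i}.
\end{aligned}$$
Choose $\Pi^c(g)=t^{\alpha^c(g)}$ and $\zeta_\Delta=-\mathrm i\kappa(\Delta)\log t$. Then (4) equals $\mu^c(g-h)\,t^{\omega^c(g,h)}$, where
$$\omega^c(g,h)=\alpha^c(g)-\alpha^c(h)+k_c\kappa(g-h),\qquad\omega^{-c}=-\omega^c\qquad(c>0).$$

For $c>0$ and $h\notin P$, direct substitution gives
$$\begin{aligned}
\omega^c(g_i,h)&=U+k_c\big(\ell_i(\sigma\bar h)-\ell(\sigma\bar h)\big)-\mathbf 1_{c\ne c_i},\\
\omega^c(h,g_i)&=-U+2k_cT+O(1).
\end{aligned}$$
For two distinct points both inside $P$ or both outside $P$, the exponent is $k_cT+O(1)$. The $O(1)$ terms do not depend on $T$.

For large $T$, the largest exponent over all channels of either sign is therefore $U$. It is attained exactly at the edges $(g_i,h)$, $h\in Q_i$, in channel $c_i$. Write $E_{gh}^{(c)}$ for a matrix unit placed in channel $c$. As $t\to\infty$,
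$$t^{-U}\big([f,Y^c]\big)_c\longrightarrow\sum_i\sum_{h\in Q_i}\mu^{c_i}(g_i-h)\,\big(f(g_i)-f(h)\big)\,E_{g_ih}^{(c_i)}.$$

The differences of $f$ along a spanning tree can be prescribed independently. Hence these limits span every $E_{g_ih}^{(c_i)}$.

If the channels are negative, make the construction for $-c_i$ and negate $\alpha$ and $\kappa$. This exchanges the exponents of channels $c$ and $-c$.

Take these limits in all hidden gaps. The bound $R$ persists when the second family in (5) is replaced by the vectors $A^cE_{gh}B^c$, placed in channel $c$, for all staircase edges in $\Gamma_c$. Here we have removed the nonzero scalar factors $\gamma_c\Pi_K^c(h)$.

**Assigning the loops.** The matrices $\Pi_K^c$ now occur only in the first family in (5). For $f=E_{gg}$, that vector is
$$\big(\gamma_c\Pi_K^c(g)\,A^cE_{gg}B^c\big)_c.$$
If the loop at $g$ has channel $c$, set $\Pi_K^c(g)=t$. In the phase model, also set $\Pi_K^{-c}(g)=t^{-1}$ and set the other channels to $1$. After division by $\gamma_ct$, the vector tends to $A^cE_{gg}B^c$ in channel $c$.

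Every retained vector now lies in a single channel. Consequently,
$$R\ge\sum_{c\in\mathcal C}\dim\operatorname{span}\{A^cE_{gh}B^c:(g,h)\in\Gamma_c\}.\tag{6}$$

**Choosing the outer gaps.** Inequality (6) holds for every choice of the phases $\zeta$ in the two outer gaps. For a fixed $c$, varying these phases makes $(A^c,B^c)$ range over all pairs of convolution matrices with nonzero taps.

By hypothesis, some minor of size $\delta_c$ for channel $c$ is thus a nonzero entire function of the phases. The product of these finitely many functions is nonzero. At a point where it does not vanish, (6) gives $R\ge\sum_c\delta_c$. ∎

## B Proof of Proposition 4.4

We call $\Lambda_i$ *row $i$*, and say it is *full* if $|\Lambda_i|\ge b$.

**Constructing the staircases.** For $1\le i\le m$, put $q_i=b-1$ if $i\le s$, and $q_i=b$ otherwise. Under either hypothesis, $q_i\le N-1$.

Write a word consisting of $q_1$ copies of $1$, then $q_2$ copies of $2$, and so on. Cut it into blocks of length $N-1$. If the last block is incomplete, pad it by repeating its last letter.

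Each block specifies a staircase: its letters are the hubs and their multiplicities are the degrees. Use the first $n$ blocks, with one common orientation $\sigma$ to be chosen below. If there are fewer than $n$ blocks, let the remaining staircases have the single hub $1$.

The hubs of each block form an interval. Since $q_i\le N-1$, every letter occurs in at most two blocks, and these are consecutive.

**Lemma B.1.** *If a block has $p$ hubs, then $p\le N-q_i$ for every $i$.*

*Proof.* Under (ii), $p\le m\le N-b$. Under (i), every $q_i$ equals $q=b-1$. If $q=N-1$, every block has one hub. If $q\le N-2$, the claim holds for $p\le2$. For $p\ge3$, an interior hub has degree $q$ and the others have degree at least one. Thus $q+p-1\le N-1$. ∎

**Lemma B.2.** *If all copies of the letter $i$ lie in the blocks used, then hub $i$ has at least $q_i$ distinct leaves, for either orientation.*

*Proof.* Only a letter shared by two blocks needs attention. Let their hub intervals be $P$ and $P'$. Hub $i$ is last in one and first in the other. After naming the intervals suitably, its leaf sets are an initial segment of $\Omega\setminus P$ and a final segment of $\Omega\setminus P'$. Their sizes add up to at least $q_i$, so we are done if they are disjoint.

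Suppose they share a point $x$. Their union omits only points of $P$ below $x$ and points of $P'$ above $x$. Since $x$ lies outside the interval $P\cup P'$, one of these two omitted sets is empty. The union therefore has at least $N-\max(|P|,|P'|)\ge q_i$ points, by Lemma B.1. ∎

*Proof of Proposition 4.4.* Suppose hub $i$ satisfies Lemma B.2. Set $\pi(i)=i$ and include its loop if $i\le s$. A hub is never its own leaf, so row $i$ is full.

If $n(N-1)\ge\sum_iq_i$, all $m$ rows become full. If $n=0$, take the loops at $g\le\min(s,mb)$ and put $\pi(g)=\lceil g/b\rceil$. In both situations the claim follows.

Otherwise, let $j$ be the last letter of block $n$, let $\rho$ be its degree there, and let $P$ be that block's hub interval. The letter $j$ does not occur in an earlier block: if it did, it would occupy all of block $n$, which is not padded, contradicting $q_j\le N-1$.

Put $\pi(g)=g$ for $g\le j$, and include the loops at $g\le\min(s,j)$. The rows before $j$ are full, and
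$$\sum_i\min\{b,|\Lambda_i|\}=(j-1)b+\rho+\mathbf 1_{j\le s}=n(N-1)+\min(s,j).$$
If $s\le j$, we are done.

Assume $s>j$, so that $\rho\le b-1$. We place the loops at $j+1,\dots,s$ so that either each one increases the sum or all rows become full.

*Case 1: $j+b-1\le N$.* This always holds under (ii). Choose $\sigma=1$. The leaves of $j$ are then $N-\rho+1,\dots,N$. Send the next $b-1-\rho$ loops, as far as they exist, to row $j$. Their positions are at most $j+b-1-\rho\le N-\rho$, so they are new to that row. Send the subsequent loops to rows $j+1,j+2,\dots$, in groups of $b$, until the loops or the rows run out.

*Case 2: $j+b-1>N$ and $j<m$.* Fewer than $b$ loops remain. Use either orientation and send them all to row $j+1$.

*Case 3: $j+b-1>N$ and $j=m$.* Here (i) holds, so $s=N$. Choose $\sigma=-1$ and send all remaining loops to row $m$. This row is the union of $\{j,\dots,N\}$ and the $\rho$ smallest points of $\Omega\setminus P$.

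If these two sets are disjoint, each loop increases the sum until the row is full. Otherwise, their union omits only $P\setminus\{j\}$. By Lemma B.1, it then has $N-|P|+1\ge b$ points, so all rows are full.

In every case, $\pi$ is nondecreasing and the sum is at least $\min\{mb,\ n(N-1)+s\}$. ∎
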